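# Learning from other countries and the size of the information trap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berentsen, Bruegger and Loertscher (2008) study a myopic Bayesian government that faces normal shocks and may settle on a policy at which two production functions for a public good cannot be told apart. We ask how many of $n$ such countries remain in this information trap when all outcomes are public and the trap is stable for a single country. Each country has its own true production function, drawn with a common probability. If that probability is known, a positive share of countries is trapped. If it has a prior density bounded above and away from zero, and the initial policy is informative, the number trapped is of exact order $n^\gamma/\log\log n$, where $\gamma\in(0,1)$ solves an explicit equation. The upper bound holds almost surely, and the lower bound with probability arbitrarily close to one.

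**Keywords:** Public economics, social learning, information trap, products of random matrices.

**JEL-Classification:** D72, D83, H10.

> ...nothing is more favourable to the rise of politeness and learning, than a number of neighbouring and independent states...
>
> David Hume (1742)

## 1 Introduction

A government that does not know how productive public spending is can try to find out from experience. Berentsen, Bruegger and Loertscher (2008), henceforth BBL, explain how the attempt may fail. If two rival production functions cross, policy can converge to the crossing point, where outcomes say nothing about which function is true. This policy may be Pareto inefficient. BBL offer the trap as an answer to Putnam's (1993) question why some governments succeed and others do not: countries that start out alike are separated by luck.

That explanation concerns many countries, but the model contains only one. Countries observe each other, and they also have reason to doubt that what works abroad works at home. Can the trap hold a sizeable part of such a world?

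We study $n$ copies of the BBL economy, with myopic governments and normal shocks. Each country has the first production function with probability $q$ and the second otherwise. Foreign experience matters only through what it reveals about $q$, so it can never tell a country which function is its own. We assume that the trap is stable for an isolated country, as it is whenever outcomes are noisy enough. If $q$ is known, a positive share of countries is then trapped.

One might expect the same when $q$ is unknown, because a large world estimates $q$ almost perfectly after one period. We show that this is false. If $q$ has a density bounded above and away from zero and the initial policy is informative, the number of trapped countries is of order

$$\frac{n^{\gamma}}{\log\log n},\qquad\text{where }\gamma\in(0,1)\text{ solves } E|1+\kappa Z|^{\gamma}=1 .$$

Here $Z$ is standard normal and $\kappa$ measures how fast outcomes become informative as beliefs move away from the trap. The trapped share vanishes, although the trapped number grows without bound. A trap that is stable for each country becomes unstable when too many countries occupy it, and countries leave until their number is of the critical order.

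Three bodies of work are relevant. The first concerns incomplete learning by one decision maker and goes back to Rothschild (1974), McLennan (1984) and Easley and Kiefer (1988). Harrison, Keskin and Zeevi (2012) and Loertscher and McLennan (2012) give conditions under which an uninformative action is approached with positive probability. Kaji, Kandori and Yamamoto (2026) show that, under regularity conditions, a discounting optimizer facing a Gaussian regression almost surely fails to learn. Our benchmark for an isolated country belongs to this line, and we claim no novelty for it. Stability conditions of the logarithmic kind we use appear in Ellison and Fudenberg (1995) and Smith and Sørensen (2000).

The second concerns learning from others. In Bala and Goyal (1998) agents share one state of nature, so that one agent's experiments can replace another's. Buera, Monge-Naranjo and Primiceri (2011) estimate a model in which policy effects differ across countries and priors about them are correlated. We borrow that idea. We know of no earlier result that determines the number of trapped agents in such a setting.

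The third is mathematical. The equation for $\gamma$ is the Cramér–Kesten equation (Kesten, 1973), and we use the associated change of measure. Near the trap, our system resembles the globally coupled random multiplier models of Takeuchi et al. (2011) and Velasco, López and Pazó (2021). The picture of a weak coupling that keeps all components above a fraction of the largest one comes from that work. Here the coupling is derived from Bayes' rule, the stability threshold is proved, and the number of coupled units is endogenous.

Section 2 sets up the model. Section 3 contains the long-run results, Section 4 treats the medium run, and Section 5 concludes. Proofs are collected in the Appendix.

## 2 The model

There are $n$ countries. In each period, each government chooses a tax rate $\tau$ to maximize the current expected utility $(1-\tau)y^m+H(\tau)$ of its median household. The production function $H$ is either $H_A$ or $H_B$. Both are three times continuously differentiable with negative second derivatives. A government that gives probability $\alpha$ to $H_A$ chooses the solution $\tau^m(\alpha)$ of

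$$\alpha H_A'(\tau)+(1-\alpha)H_B'(\tau)=y^m .$$

As in BBL, the full-information policies $\tau_A^m=\tau^m(1)$ and $\tau_B^m=\tau^m(0)$ are interior, $\tau_A^m<\tau_B^m$, and the functions cross at some $\tilde\tau$ strictly between them. Put $w(\alpha)=(H_A-H_B)(\tau^m(\alpha))$. Then

$$w'(\alpha)=\frac{(H_A'-H_B')^2}{|\alpha H_A''+(1-\alpha)H_B''|}>0,$$

so $w$ has a single zero $\tilde\alpha\in(0,1)$, and $\tau^m(\tilde\alpha)=\tilde\tau$.

Country $i$ has type $\theta_i=1$ if its true function is $H_A$ and $\theta_i=0$ otherwise. Nature draws $q$ from a distribution $\nu$ on $(0,1)$, and then draws the types independently with $\Pr(\theta_i=1\mid q)=q$. In period $t=1,2,\dots$ the outcome $h_{i,t}$ is the value of country $i$'s true function at its tax rate plus $\sigma Z_{i,t}$. The $Z_{i,t}$ are standard normal and independent of each other and of $(q,\theta)$.

All policies and outcomes are public. Let $\mathcal F_t$ be the history at the start of period $t$ and let $\alpha_{i,t}=\Pr(\theta_i=1\mid\mathcal F_t)$. Country $i$ chooses $\tau^m(\alpha_{i,t})$. All countries begin with the belief $\alpha_1=Eq$.

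Define

$$\kappa=\tilde\alpha(1-\tilde\alpha)\,w'(\tilde\alpha)/\sigma .$$

We use three assumptions.

- **(A1)** $E\log|1+\kappa Z|<0$.
- **(A2)** $\alpha_1\ne\tilde\alpha$.
- **(A3)** $\nu$ has a density that is bounded and bounded away from zero on $(0,1)$.

Assumption (A1) makes the trap stable for one country. It holds for all large $\sigma$, since $E|1+\kappa Z|^{1/2}=1-\kappa^2/8+o(\kappa^2)$. Without (A2), no belief would ever move. The uniform prior satisfies (A3).

The function $r\mapsto E|1+\kappa Z|^r$ is strictly convex. It equals one at $r=0$, has negative slope there under (A1), and exceeds one at $r=1$. There is therefore a unique $\gamma\in(0,1)$ with

$$E|1+\kappa Z|^\gamma=1. \tag{1}$$

For example, $\gamma$ is about $0.47$ when $\kappa=1$.

## 3 Dynamics and long-run outcomes

We measure beliefs by $x_{i,t}=\operatorname{logit}\alpha_{i,t}-\operatorname{logit}\tilde\alpha$ and write $S(x)=w(\alpha)/\sigma$ for the corresponding signal strength. Then $S(x)=\kappa x+O(x^2)$, and $|S(x)|$ lies between two positive multiples of $\min(|x|,1)$.

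Let $L_{i,t}$ be the log-likelihood ratio of $H_A$ against $H_B$ computed from country $i$'s own outcomes. It starts at zero and has increments

$$\Delta L_{i,t}=S(x_{i,t})Z_{i,t}+(\theta_i-\tfrac12)S(x_{i,t})^2. \tag{2}$$

The posterior of $q$ is

$$\nu_L(dq)\ \propto\ \nu(dq)\prod_{j}(1-q+qe^{L_j}). \tag{3}$$

Let $q_i$ be the mean of (3) with factor $i$ deleted. Bayes' rule gives

$$x_{i}=L_{i}+b_{i},\qquad b_i=\operatorname{logit}q_i-\operatorname{logit}\tilde\alpha. \tag{4}$$

The term $b_i$ carries all foreign influence and does not depend on $L_i$.

Country $i$ is *trapped* if $\alpha_{i,t}\to\tilde\alpha$. Let $M_n$ be the number of trapped countries.

**Proposition 1** *(i) Almost surely, each country either is trapped or learns its type, that is, $\alpha_{i,t}\to\theta_i$. (ii) If (A1) holds and $q$ is known, then $M_n/n$ converges in probability to a positive constant.*

### 3.1 An informal discussion

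Near the trap, a country's own experience multiplies $x$ by approximately $1+\kappa Z$ in each period. Deviations usually shrink, but a deviation of size $d$ grows to size $D$ with probability of order $(d/D)^\gamma$.

Suppose that $m$ countries are near the trap and that the posterior correlation between their types is $\rho$. A country with deviation $D$ runs a small experiment, which moves each of the others by about $\rho D$. Each of them climbs back to size $D$ with probability of order $\rho^\gamma$. One deviation thus produces about $m\rho^\gamma$ others of the same size.

Shorter climbs also count. Measure sizes by $|x|^\gamma$. About $2^j$ countries get $2^{-j}$ times as far as the leader, so each $j$ contributes equally, provided that these climbs peak at different dates. The number of available dates is a power of $\log m$. The number of values of $j$ that count is therefore of order $\log\log m$, and stability should depend on $m\rho^\gamma\log\log m$.

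Finally, even knowledge of all $n$ types leaves a variance of order $1/n$ about $q$. Hence $\rho$ is of order $1/n$, which suggests a critical size $n^\gamma/\log\log n$.

### 3.2 The size of the trap

The main result confirms this calculation. It also shows that the exodus from the trap does not run far past the critical size.

**Proposition 2** *Assume (A1)–(A3), and let $\gamma$ solve (1).*

*(i) There is a constant $C$ such that, for every $n\ge3$,*
$$M_n\le C\,\frac{n^\gamma}{\log\log n}\quad\text{almost surely.}$$

*(ii) For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$,*
$$\Pr\Big(M_n\ge c\,\frac{n^\gamma}{\log\log n}\Big)\ge1-\varepsilon .$$

Countries are symmetric, so taking expectations gives the following.

**Corollary 1** *Under (A1)–(A3), the probability that a given country is trapped is of exact order $n^{\gamma-1}/\log\log n$. If $\tilde\tau$ is Pareto inefficient under both production functions, this is also the probability that its long-run policy is Pareto inefficient.*

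### 3.3 The capacity of the trap

The upper bound rests on an inequality that needs no density.

**Proposition 3** *Assume (A1) and (A2). Almost surely, all pairs of trapped countries have the same limiting posterior correlation $\rho\geq 0$ between their types, and either $M_n\le2$ or*
$$M_n\,\rho^\gamma\log\log M_n<K .$$
*The constant $K$ depends only on $\kappa$.*

Many countries can share the trap only if they regard each other's types as nearly irrelevant. A known $q$ makes them exactly irrelevant. Under (A3), $\rho$ is at least a constant times $1/n$, and this is too large for a positive share of countries to stay.

### 3.4 The contrast with McLennan's model

BBL stress that normal shocks let beliefs jump across $\tilde\alpha$, which McLennan's (1984) restrictions rule out. For them this is an obstacle to computing the probability of the trap. Here it is the source of the power law. The multiplier $1+\kappa Z$ has mean one. If it were never negative, the solution of (1) would be $\gamma=1$. It is the possibility of a jump that gives $E|1+\kappa Z|>1$ and hence $\gamma<1$.

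## 4 The medium run

Foreign experience empties the trap slowly. For a length of time that grows as a power of $n$, the trap holds a positive share of the world.

**Proposition 4** *Assume (A1)–(A3), and fix $0<a<\gamma/2$ and $\varepsilon>0$. There is $c>0$ with the following property. Let $\delta>0$, and let $T_n\to\infty$ with $T_n\le n^a$. For all large $n$, with probability at least $1-\varepsilon$, at least $cnT_n$ of the pairs $(i,t)$ with $t\le T_n$ satisfy $|\alpha_{i,t}-\tilde\alpha|<\delta$.*

The order of limits therefore matters. Letting the number of countries grow first leaves a positive share near the trap. Letting time grow first leaves a vanishing share.

## 5 Conclusions

Under (A1)–(A3), the information trap can account for widespread policy failure over long periods, and for permanent failure in a growing number of countries. It cannot account for permanent failure in a positive share of them. The difference is made by a residual uncertainty about $q$ that vanishes as the world grows.

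The analysis keeps BBL's myopic governments and normal shocks, and it determines the order of $M_n$ but not a limiting constant. It does not cover forward-looking governments, which would both experiment and free ride on each other's experiments.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they do not depend on $n$, $t$ or $\theta$. We write $\asymp$ for equality up to such constants.

Let $P^\theta$ be probability conditional on the types, and let $E_t$ be expectation under $P^\theta$ given $\mathcal F_t$. Bounds that hold for every $\theta$ also hold unconditionally. Put $e_{i,t}=\exp(-(2\theta_i-1)L_{i,t})$. By (2),

$$E_t\,e_{i,t+1}^{\,r}=e_{i,t}^{\,r}\exp\big(-r(1-r)S(x_{i,t})^2/2\big). \tag{5}$$

In particular, $e_{i,t}$ is a $P^\theta$-martingale.

Let $\Lambda$ be the logistic function. For $i\ne j$, let $\bar q$ and $V$ be the mean and variance of (3) with factors $i$ and $j$ deleted. The posterior of $\theta$ is proportional to its prior times $e^{L\cdot\theta}$. Differentiation gives, in terms of posterior probabilities,

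$$\frac{\partial b_i}{\partial L_j}=\Pr(\theta_j=1\mid\theta_i=1)-\Pr(\theta_j=1\mid\theta_i=0)=\Lambda(L_j+\beta_1)-\Lambda(L_j+\beta_0), \tag{6}$$

where

$$\beta_1=\log\frac{\bar q^2+V}{\bar q(1-\bar q)-V},\qquad \beta_0=\log\frac{\bar q(1-\bar q)-V}{(1-\bar q)^2+V}.$$

### Proof of Proposition 1

(i) We adapt BBL's martingale argument. The bounded martingale $\alpha_{i,t}$ converges. If its limit is not $\tilde\alpha$, then $\sum_tS(x_{i,t})^2=\infty$. By (5), $e_{i,t}^{1/2}\exp(\sum_{u<t}S(x_{i,u})^2/8)$ is a nonnegative martingale, so $e_{i,t}\to0$ on this event. For fixed $n$, $b_i$ is bounded, because every type profile has positive prior probability. Hence $\alpha_{i,t}\to\theta_i$.

(ii) With $q$ known, countries are independent and identically distributed, and $b_i$ is constant. The positive function $v$ of Lemma 2(b) below, evaluated along a country's path, is a bounded submartingale. It tends to zero unless the country is trapped. The trap therefore has positive probability, and the law of large numbers applies. ∎

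### Proof of Proposition 2

**Part (i).** We use Proposition 3, whose proof is independent of this one. That proof shows that the $L_{i,t}$ of all trapped countries have a common limit $L^*$. Let $u=\operatorname{logit}q$. Under the limiting posterior,

$$E\Lambda(u+L^*)=\tilde\alpha,\qquad \rho=\frac{\operatorname{Var}\Lambda(u+L^*)}{\tilde\alpha(1-\tilde\alpha)} .$$

By (3) and (A3), the density of $u$ is within constant factors of $F/\int F$, where

$$F(u)=e^u(1+e^u)^{-(n+2)}\prod_j\big(a_j+(1-a_j)e^u\big)$$

for some $a_j\in[0,1]$. We have $(\log F)''\ge-(n+2)/4$. Expanding at a maximum of $F$ gives $\int F\ge cn^{-1/2}\max F$, so the density of $u$ is at most $C\sqrt n$.

With probability at least $1/2$, $u+L^*$ is thus at distance at least $c/\sqrt n$ from $\operatorname{logit}\tilde\alpha$. Hence $\rho\ge c/n$. Proposition 3 gives $M_n\log\log M_n\le Cn^\gamma$ whenever $M_n\ge3$, which implies (i).

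**Part (ii).** Fix $\varepsilon\in(0,1)$. Constants may now depend on $\varepsilon$, and $n$ is large. Put

$$m_n=\frac{n^\gamma}{\log\log n},\qquad X_t=\sum_i\alpha_{i,t}(1-\alpha_{i,t})\asymp\sum_ie^{-|x_{i,t}|}.$$

Under the unconditional law, $X_t$ is a supermartingale with limit $\tilde\alpha(1-\tilde\alpha)M_n$. We need four lemmas. The first bounds foreign influence.

**Lemma 1** *There is a stopping time $\zeta\ge2$ with $\Pr(\zeta<\infty)\le\varepsilon$ such that $|b_{i,t}|\le C$ for $t<\zeta$ and, whenever $t\ge2$ and $t+1<\zeta$,*

$$|b_{i,t+1}-b_{i,t}|\le\bar k_t:=\min\Big\{\frac C{\sqrt n},\ \frac Cn\sum_je^{-|x_{j,t}|}\,|\Delta L_{j,t}|\,e^{|\Delta L_{j,t}|}\Big\}.$$

*Proof.* By (A2), we can define the first-period estimator
$$\hat q=\frac1n\sum_i\frac{h_{i,1}-H_B(\tau^m(\alpha_1))}{w(\alpha_1)}.$$
It satisfies $E(\hat q-q)^2\le C/n$.

From period 2 on, reveal each period's outcomes one country at a time. At every stage the posterior has the form (3), and the posterior mean of $(q-\hat q)^2$ is a nonnegative martingale. Let $\zeta$ be the first $t\ge2$ such that $\hat q\notin[\eta,1-\eta]$ or this martingale has exceeded $A/n$ by the start of period $t$. For small $\eta$ and large $A$, the maximal inequality gives $\Pr(\zeta<\infty)\le\varepsilon$.

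We next show that deleting a factor from (3) multiplies the mean of $(q-\hat q)^2$ by at most a constant. Let $\nu'$ be the law without the factor, with mean $q'$ and standard deviation $d$, and let $\nu''$ be the law with it. By (A3), the density of $\nu'$ is within constant factors of a log-concave density, and the two have comparable variances. A log-concave density on the line is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). So $\nu'$ has density at most $C/d$, and $\int|q-q'|\,d\nu'\ge cd$.

Write $d\nu''/d\nu'=1+\beta(q-q')$. Since $\int|d\nu''/d\nu'-1|\,d\nu'\le2$, we have $|\beta|\le C/d$. The two means therefore differ by $|\beta|d^2\le Cd$. Within distance $d$ of its mean, $\nu''$ has density at most $C/d$, so its standard deviation is at least $cd$. These two facts prove the assertion.

At every stage up to the start of a period $t$ with $2\le t<\zeta$, the laws with one or two factors deleted thus satisfy $E(q-\hat q)^2\le C/n$. It follows that $b_i=\operatorname{logit}\hat q-\operatorname{logit}\tilde\alpha+O(n^{-1/2})$. It also follows that $\beta_0$ and $\beta_1$ in (6) are bounded and that $\beta_1-\beta_0\le C/n$. These two numbers do not depend on $L_j$. By (6), revealing $j$'s outcome changes $b_i$ by at most $(C/n)e^{-|L_{j,t}|}|\Delta L_{j,t}|e^{|\Delta L_{j,t}|}$. Summing over $j$ and using (4) completes the proof. □

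Put $y_{i,t}=(2\theta_i-1)x_{i,t}$. A country's own outcome moves $y$ to

$$y^+=y+s(y)Z+s(y)^2/2,$$

where $s(y)$ is $S(y)$ or $-S(-y)$ according to its type. In both cases $s(y)=\kappa y+O(y^2)$. Then $y_{i,t+1}=y_{i,t}^+\pm(b_{i,t+1}-b_{i,t})$. By (A2) and induction, $y_{i,t}\ne0$ almost surely. The next lemma uses only (A1).

**Lemma 2** *(a) There are a function $\varphi\ge0$ and a number $\beta<1$ such that, for all $y$ and all $|k|\le1$,*

$$E\varphi(y^+)\le\varphi(y),\qquad E\varphi(y^+)^{1/2}\le\beta\varphi(y)^{1/2},$$
$$c\big(e^{-|y|}|s(y)|\big)^\gamma\le\varphi(y)\le1+e^{-y},$$
$$\varphi(y+k)\le(1+C|k|)\varphi(y)+C|k|^\gamma\,\mathbf 1\{|y+k|\le2\}.$$

*(b) For each $r\in(0,\gamma)$ there is a function $v\le1/2$ with $v(y)\asymp e^{-|y|}$ such that $Ev(y^+)\ge v(y)$, and $|v(y+k)-v(y)|\le C|k|^re^{-|y|}$ for $|k|\le1$.*

*Proof.* (a) Let $d(y)=|e^{-y}-1|$ and, for $y\neq0$, $R=(d(y^+)/d(y))^\gamma$. For $|y|\le1$ we have $R=|1+\kappa Z+U|^\gamma$ with $E|U|\le C|y|$. By (1) and subadditivity of $|\cdot|^\gamma$, $ER\le1+Cd(y)^\gamma$. Also $\Pr(R\le1/2)\ge c$ for small $|y|$. For a large constant $A$, set

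$$\psi(y)=\min\{Ad(y)^\gamma,\,e^{-\gamma y/2}\}=e^{-\gamma y/2}\min\{A|2\sinh(y/2)|^\gamma,\,1\}.$$

Let $\varphi=g(\psi)$ with $g(u)=\sqrt{1+u}-1$.

Where the first term attains the minimum, $|y|$ is small, $\psi\le2$, and $\psi(y^+)\le\psi R$. Since $g$ is concave and $g''\le-c$ on $[0,2]$,

$$Eg(\psi R)\le g(\psi)+g'(\psi)\psi(ER-1)-c\psi^2\Pr(R\le\tfrac12)\le g(\psi)+(C/A-c)\psi^2 .$$

These constants do not depend on $A$, so the last term is nonpositive for large $A$. Where the second term attains the minimum, $E\psi(y^+)\le Ee^{-\gamma y^+/2}\le\psi(y)$, and Jensen's inequality applies. This proves the first inequality.

In both regions $\Pr(\psi(y^+)\le\psi(y)/2)\ge c$. In the second region this holds because $|s|$ is bounded below. Moreover, $g(u/2)\le g(u)/\sqrt2$. The ratio $R'=\varphi(y^+)/\varphi(y)$ therefore satisfies
$$2E\sqrt{R'}=1+ER'-E(1-\sqrt{R'})^2\le2-c,$$
which is the second inequality.

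The remaining claims follow from the second formula for $\psi$. Its last factor is $\gamma$-Hölder and equals one for $|y|\ge1$, and $g((1+a)u+b)\le(1+a)g(u)+b$ for $a,b\ge0$.

(b) Since $E|1+\kappa Z|^r<1$, there are $\delta\in(0,1)$ and $\beta'<1$ with $E|y^+|^r\le\beta'|y|^r$ for $|y|\le\delta$. Let $\chi(y)=(1-|y/\delta|^r)_+$. Then $E\chi(y^+)-\chi(y)$ is nonnegative everywhere. For each $B$, it is bounded away from zero on $\delta/2\le|y|\le B$.

Let $v_0$ equal $e^y$ for $y\le-1$, zero for $|y|\le\delta/2$, and $e^{-y}+e^{-2y}$ for $y\ge1$, with linear interpolation. We have

$$Ee^{y^+}=e^{y+s^2},\qquad Ee^{-y^+}=e^{-y},\qquad Ee^{-2y^+}=e^{-2y+s^2}.$$

For large $|y|$, leaving the relevant half-line contributes only $O(e^{-cy^2})$. Hence $Ev_0(y^+)\ge v_0(y)$ for $|y|\ge B$, with $B$ large. Take $v$ to be a small multiple of $\chi+\eta v_0$, with $\eta>0$ small. □

The third lemma shows that foreign influence dies out below the critical size.

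**Lemma 3** *There is $a_0>0$ with the following property. Let $t_0\ge2$ be a stopping time, and let $\zeta'$ be the minimum of $\zeta$ and the first $t\ge t_0$ with $X_t>a_0m_n$. Then*

$$E\sum_{t_0\le t<\zeta'}\bar k_t^{\gamma/2}\le Cn^{-\gamma/4}(\log n)^2 .$$

*Proof.* Put $N=\log n$ and $p=\gamma(1-1/N)$. For $t\ge t_0$ define

$$\omega_{i,t}=\varphi(y_{i,t})^{1-1/N}\mathbf 1\{t<\zeta'\},\qquad\Phi_t=\sum_i\omega_{i,t},\qquad O_t=\Big(\sum_i\omega_{i,t}^{1/\gamma}\Big)^\gamma\le\Phi_t .$$

For $t<\zeta'$, Lemma 2(a) gives $E_t\bar k_t\le(C/n)\sum_i\omega_{i,t}^{1/p}$. Since $n^{-p}\le en^{-\gamma}$ and $p\le\gamma$,

$$E_t\bar k_t^{\,p}\le Cn^{-\gamma}O_t. \tag{7}$$

Lemmas 1 and 2(a) also give $\omega_{i,t+1}\le R_{i,t}\omega_{i,t}+J_{i,t}$, where

$$R_{i,t}=\Big(1+\frac C{\sqrt n}\Big)\Big(\frac{\varphi(y^+_{i,t})}{\varphi(y_{i,t})}\Big)^{1-1/N},\qquad J_{i,t}=C\bar k_t^{\,p}\,\mathbf 1\{|y_{i,t+1}|\le2,\ t+1<\zeta'\}.$$

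At most $Ca_0m_n$ of the $J_{i,t}$ are nonzero at any date. By Hölder's inequality and (7),

$$E_tR_{i,t}\le1-\frac cN,\qquad E_tR_{i,t}^{1/2}\le1-c,\qquad\sum_iE_tJ_{i,t}\le\lambda O_t,\quad\text{where }\lambda=\frac{Ca_0}{\log N}. \tag{8}$$

We cut time into blocks. Label the first date of a block 0. The inequalities above are homogeneous, so we may normalize $\Phi_0=1$. Fix a small $\eta\in(0,1)$ and a large $B$, and let $\bar T=\lceil BN\rceil$. The block ends at

$$T=\min\Big\{\bar T,\ \inf\big\{t:\lambda\textstyle\sum_{u\le t}O_u>\eta\big\}\Big\}.$$

For large $n$, $T\ge1$. The expected sum of the $J_{i,t}$ over $i$ and $t<T$ is at most $\eta$. Thus (8) gives

$$E\Phi_T\le2,\qquad E[\Phi_t;\,t\le T]\le(1-c/N)^t+\eta. \tag{9}$$

For $W>0$, the function $g_W(\omega)=\min\{\omega,\sqrt{W\omega}\}$ is increasing and 1-Lipschitz. By (8),
$$E_tg_W(R_{i,t}\omega)\le g_W(\omega)-cW\mathbf 1\{\omega\ge W\}.$$
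Summing over countries and dates yields

$$E\,\#\{(i,t):t<T,\ \omega_{i,t}\ge W\}\le C/W. \tag{10}$$

To bound $\sum_{t<T}O_t$, split the $\omega_{i,t}$ into three groups and apply (10) at dyadic levels.

- Values above $N$ occur with probability at most $C/N$.
- Values in $(1/N,N]$ have expected sum at most $C\log N$.
- Values at most $1/N$ satisfy $E\sum_{i,t}\omega_{i,t}^{1/\gamma}\le CN^{1-1/\gamma}$. By Hölder's inequality, their expected contribution is at most $C\bar T^{1-\gamma}N^{\gamma-1}\le CB$.

Together with $EO_T\le2$, Markov's inequality gives $\Pr(T<\bar T)\le Ca_0/\eta+o(1)$. By (9) and the Cauchy–Schwarz inequality,

$$E\Phi_T^{1/2}\le(e^{-cB}+\eta)^{1/2}+\big(2\Pr(T<\bar T)\big)^{1/2}\le\tfrac12,$$

if we choose first $\eta$ and $B$, and then $a_0$.

Now undo the normalization and run consecutive blocks from $t_0$, setting $\Phi=0$ if $t_0=\infty$. Since $\omega_{i,t}\le2+Ce_{i,t}$, optional stopping gives $E\Phi_{t_0}\le Cn$. At the start of block $l$ we therefore have $E\Phi^{1/2}\le C2^{-l}\sqrt n$.

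By (7) and $\bar k_t\le C/\sqrt n\leq 1$, we have $E_t\bar k_t^{\gamma/2}\le Cn^{-\gamma/4}\min\{1,\Phi_t^{1/2}\}$ for $t<\zeta'$. By (9), block $l$ contributes at most $CNn^{-\gamma/4}\min\{1,2^{-l}\sqrt n\}$. Summing over $l$ proves the lemma. □

The fourth lemma limits the speed at which $X_t$ can fall.

**Lemma 4** *Let $A_t=\sum_ie^{-|x_{i,t}|}S(x_{i,t})^2$.*

*(a) $E\sum_{t<\zeta}A_t\le Cn$.*

*(b) There is $c_1>0$ such that, with probability tending to one, $X_{t+1}\ge c_1X_t$ whenever $t+1<\zeta$ and $X_t\ge n^{\gamma/2}$.*

*(c) Fix $r\in(0,\gamma)$. For every stopping time $t_0\ge2$ and every $D>0$, with probability at least $1-e^{-D}$,*
$$X_t\ge cX_{t_0}-CD-C\sum_{t_0\le u<t}\bar k_u^{\,r}X_{u+1}\qquad\text{for all }t_0\le t<\zeta .$$

*Proof.* (a) Equation (5) with $r=1/2$ gives $E\sum_te_{i,t}^{1/2}S(x_{i,t})^2\le C$. Before $\zeta$ we have $e^{-|x_{i,t}|}\le Ce_{i,t}^{1/2}$.

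(b) Let $Y_t=\sum_i\exp(-|x_{i,t}|-|S(x_{i,t})Z_{i,t}|)$. Then $E_tY_t\ge cX_t$, and $X_{t+1}\ge cY_t$ if $t+1<\zeta$. As a function of the shocks, $Y_t$ is Lipschitz with constant $A_t^{1/2}$, and $A_t\le CX_t$. By Gaussian concentration, when $X_t\ge n^{\gamma/2}$ the conditional probability of $Y_t\le E_tY_t/2$ is at most
$$e^{-cX_t^2/A_t}\le CA_t\exp(-cn^{\gamma/2}).$$
Sum over $t<\zeta$ and use (a).

(c) Let $G_t=-\sum_i\log(1-v(y_{i,t}))\asymp X_t$, and define $G_t^+$ in the same way from the $y_{i,t}^+$. Under $P^\theta$ these are conditionally independent, so Lemma 2(b) gives $E_te^{-G_t^+}\le e^{-G_t}$. Hence $\exp(-\sum_{t_0\le u<t}(G_u^+-G_u))$ is a supermartingale. With probability at least $1-e^{-D}$ it never exceeds $e^D$. Finally, $|G_{u+1}-G_u^+|\le C\bar k_u^{\,r}X_{u+1}$ when $u+1<\zeta$. □

To finish the proof of (ii), put $X^*=\varepsilon a_0m_n$ and let $t_0$ be the first date with $X_t\le X^*$. Since $X_1\asymp n$, we have $t_0\ge2$. If $t_0=\infty$, then $M_n\ge X^*$.

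By the maximal inequality, the probability that $t_0<\infty$ and $X_t$ later exceeds $a_0m_n$ is at most $\varepsilon$. So $\zeta'=\infty$ outside an event of probability $2\varepsilon$. If $t_0<\infty=\zeta'$, then, outside a further event of vanishing probability, Lemma 4(b) gives $X_{t_0}\ge c_1X^*$ and Lemma 3 gives $\sum_{t\ge t_0}\bar k_t^{\gamma/2}\le n^{-\gamma/8}$. Lemma 4(c), with $r=\gamma/2$ and $D=\sqrt{X^*}$, then yields

$$\lim_tX_t\ge cc_1X^*-C\sqrt{X^*}-Ca_0m_nn^{-\gamma/8}\ge c'm_n .$$

Thus $M_n\ge cm_n$ with probability at least $1-2\varepsilon-o(1)$. As $\varepsilon$ was arbitrary, (ii) follows. ∎

### Proof of Proposition 3

We begin with the linearized dynamics of $m\geq3$ countries near the trap. For $\rho\in(0,1]$ and $z_0\in\mathbb R^m\setminus\{0\}$, let

$$z_{i,t}=\xi_{i,t}z_{i,t-1}+k_t,\qquad\xi_{i,t}=1+\kappa(1-\rho)Z_{i,t},\qquad k_t=\kappa\rho\sum_jz_{j,t-1}Z_{j,t}. \tag{11}$$

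Write $|z|$ for the Euclidean norm. Then $k_t=\kappa\rho|z_{t-1}|G_t$, where $G_t$ is now standard normal and independent of the past.

**Lemma 5** *There is $K=K(\kappa)$ with the following property. If $m\rho^\gamma\log\log m\ge K$, there is a date $T_0$ such that, for every $z_0\ne0$,*
$$E\min\{\log(|z_T|/|z_0|),1\}\ge\tfrac12,$$
*where $T$ is the first date with $|z_t|\ge e|z_0|$, capped at $T_0$.*

*Proof.* Constants here depend only on $\kappa$. Put $N=\log m$. Taking $K$ large forces $m$ to be large. We show that, for some $T_0\le CN^2$,

$$\Pr\big(\max_{t\le T_0}|z_t|\ge e|z_0|\big)\ge1-N^{-6}. \tag{12}$$

This suffices, for the following reason. Given the past and the other shocks, $z_{i,t}$ is normal with standard deviation $\kappa|z_{i,t-1}|$. The one-period growth factor of $\max_i|z_i|$ therefore has a bounded conditional moment of order $-1/2$. The negative part of $\log(|z_T|/|z_0|)$ thus has $L^2$ norm at most $CN^2$. By (12) and the Cauchy–Schwarz inequality, the expectation in the lemma is at least $1-C/N$.

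If $\rho\ge m^{-1/3}$, take $|z_0|=1$ and note that
$$|z_1|\ge\kappa m^{1/6}|G_1|-\Big(\sum_i\xi_{i,1}^2z_{i,0}^2\Big)^{1/2}.$$
This exceeds $e$ with probability $1-O(m^{-1/12})$, which proves (12). From now on let $\rho<m^{-1/3}$.

Let $P_0$ be the normal law with mean 1 and variance $\kappa^2$, and let $Q(d\xi)=|\xi|^\gamma P_0(d\xi)$. By (1), $Q$ is a probability. The variable $\gamma\log|\xi|$ has negative mean under $P_0$ and, by strict convexity, mean $\mu>0$ under $Q$. Under both laws it has all moments and is unbounded in both directions.

Call a sequence of at most $N^2$ multipliers *tame* if all have absolute value at most $N$. If each multiplier is drawn from $P_0$ or $Q$, the sequence is tame with probability $1-o(1)$. Since $\rho N^4\to0$, the actual joint density of a tame sequence is at least half of its density under $P_0$.

A *window* is a set of at most $N/(8\mu)$ consecutive dates. Its *size* is $(\sum_s|k_s|^\gamma)^{1/\gamma}$, the sum running over its dates. A vector $z$ is *spread at level* $y>0$ if

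$$\sum_i\min\{|z_i/y|^\gamma,\,m^{1/4}\}\ge c_0m,$$

where $c_0$ is fixed in Step 1. It is then spread at all lower levels too.

*Step 1. For any fixed window, with probability at least $1-\exp(-m^{1/3})$, the vector at its last date is spread at a level equal to the size of the window.*

This is a sample version of a moment bound for sums of random products due to Damek, Latała, Nayar and Tkocz (2015). We prove it directly, because the $k_s$ depend on the multipliers.

Label the window $\{1,\dots,\ell\}$ and condition on $z_0$. We have

$$z_{i,\ell}=z_{i,0}\prod_{u=1}^\ell\xi_{i,u}+\sum_{s=1}^\ell k_s\prod_{u=s+1}^\ell\xi_{i,u}. \tag{13}$$

For $0\le s\le\ell$ put $W_{i,s}=\prod_{u=s+1}^\ell|\xi_{i,u}|^\gamma$, and let $\eta_j=1/(16j^2)$. Let $\mathcal E_{i,s}$ be the event that

$$W_{i,s}\le m^{1/4}\quad\text{and}\quad W_{i,s'}\le\eta_{|s-s'|}W_{i,s}\ \text{ for all }s'\ne s .$$

For fixed $i$ these events are disjoint.

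The expectation $E[W_{i,s};\mathcal E_{i,s}]$ is at least half the probability that $\mathcal E_{i,s}$ occurs with a tame sequence when the first $s$ multipliers have law $P_0$ and the others have law $Q$. A random walk with negative drift and steps unbounded below stays under $\log\eta_j$ for all $j\ge1$ with positive probability. Apply this to $\log(W_{i,s\pm j}/W_{i,s})$, independently on the two sides of $s$. The condition $W_{i,s}\le m^{1/4}$ fails with probability $O(1/N)$ by Chebyshev's inequality, because $\mu\ell\le N/8$. Hence $E[W_{i,s};\mathcal E_{i,s}]\ge c_2>0$.

Let $I_-$ contain the $\lfloor m/2\rfloor$ indices with the smallest $|z_{i,0}|$, and let $I_+$ contain the rest. By Hoeffding's inequality, with probability at least $1-\exp(-m^{1/3})$,

$$\sum_{i\in I_\pm}W_{i,s}\mathbf 1_{\mathcal E_{i,s}}\ge c_2m/6\qquad\text{for both signs and all }s. \tag{14}$$

The rest is pathwise. Rescale so that the window has size one. If $|z_{i,0}|\ge1$ throughout $I_+$, then (13) gives $|z_{i,\ell}|^\gamma\ge W_{i,0}/2$ on $\mathcal E_{i,0}$ for $i\in I_+$. Otherwise $|z_{i,0}|\le1$ throughout $I_-$. For $i\in I_-$ and $s\ge1$, (13) then gives $|z_{i,\ell}|^\gamma\ge d_sW_{i,s}$ on $\mathcal E_{i,s}$, where

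$$d_s=\Big(|k_s|^\gamma-\eta_s-\sum_{s'\ge1,\,s'\ne s}\eta_{|s-s'|}|k_{s'}|^\gamma\Big)_+ .$$

Here $d_s\le1$ and $\sum_sd_s\ge1-3\sum_j\eta_j\ge1/2$. In both cases (14) proves the claim with $c_0=c_2/12$.

*Step 2. If $z_0$ is spread at level $y$, then with probability at least $1-\exp(-N^{1/20})$ some window within the first $T_1+1$ dates has size at least $2y$, where $T_1=\lfloor3N/\mu\rfloor$.*

Take $y=1$ and put $a_i=\min\{|z_{i,0}|^\gamma,m^{1/4}\}$. Keep only the indices with $a_i\ge c_0/2$. Their $a_i$ sum to at least $c_0m/2$. Let $\Pi_{i,t}=\prod_{u\le t}|\xi_{i,u}|$, and call $(i,t)$ *clean* if
$$\sum_{u=1}^t\Pi_{i,u}^{-1}\le\tfrac14(c_0/2)^{1/\gamma}.$$

If some $|k_u|$ with $u\le T_1$ exceeds 2, the required window exists. Otherwise (13) shows that

$$|z_{i,t}|^\gamma\ge\tfrac12a_i\Pi_{i,t}^\gamma\qquad\text{for every clean }(i,t)\text{ with }t\le T_1. \tag{15}$$

For each integer $j$ with $N^{1/10}\le e^j\le N^{1/5}$, let $D_j$ be the set of dates $t\le T_1$ at which some clean $(i,t)$ has $a_i\Pi_{i,t}^\gamma\ge me^{-j}$. These sets depend only on the multipliers. We claim that

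$$\Pr(\#D_j\ge ce^j)\ge1-\exp(-ce^j). \tag{16}$$

Fix $i$ and a set $D$ of at most $e^j$ dates. Put $h=\log(me^{-j}/a_i)\in[N/2,2N]$, and let $t_h$ be the first date at which $\gamma\log\Pi_{i,t}$ exceeds $h$. The following facts hold when the multipliers have law $Q$.

- The pair $(i,t)$ is clean for all $t$ with probability $c_3>0$. Indeed, $\sum_u\Pi_{i,u}^{-1}$ is finite almost surely, and the first multiplier is unbounded.
- By the strong law, $N/(4\mu)\le t_h\le T_1$ with probability $1-o(1)$.
- The expected overshoot of a random walk with steps $Y$ of positive mean is at most $E(Y_+^2)/EY$ (Lorden, 1970). So the overshoot at $t_h$ is at most a constant $B$ with probability at least $1-c_3/4$.
- By the Berry–Esseen theorem, at any given date $t\ge N/(4\mu)$ the walk lies in $[h,h+B]$ with probability at most $C/\sqrt N$. The sum of these probabilities over such dates in $D$ is $o(1)$.

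With $Q$-probability at least $c_3/2$, therefore, $t_h\le T_1$, $t_h\notin D$, the overshoot is at most $B$, and the path up to $t_h$ is clean and tame. Changing measure at $t_h$, the actual probability of this event is at least
$$\tfrac14c_3e^{-h-B}=ca_ie^j/m .$$

Expose the independent multiplier sequences one index at a time. Until $e^j$ dates have been collected, index $i$ adds a new date to $D_j$ with at least this conditional probability. These lower bounds sum to at least $ce^j$, so Chernoff's bound gives (16).

Let $W=mN^{-1/10}$ and $u_t=\min\{|z_t|^\gamma,W\}$. By (15), $\sum_{j:\,t\in D_j}me^{-j}\le Cu_t$. There are at least $c\log N$ values of $j$. On the events in (16) we thus have

$$\sum_{t\le T_1}u_t\ge cm\log N .$$

For $a\in[0,1]$ we have $E\exp(-a|G_1|^\gamma)\le e^{-ca}$. Hence $\exp(W^{-1}\sum_tu_t(c-|G_{t+1}|^\gamma))$ is a supermartingale. With probability at least $1-\exp(-N^{1/10})$, then,
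$$\sum_{t\le T_1}u_t|G_{t+1}|^\gamma\ge c\sum_{t\le T_1}u_t-m.$$
Combining the last two displays,

$$\sum_{t\le T_1+1}|k_t|^\gamma\ge c\rho^\gamma m\log N\ge cK .$$

A bounded number of windows covers these dates. For large $K$, one of them has size at least 2.

*Step 3. Iteration.* Let $|z_0|=1$. With probability at least $1-N^{-7}$, the window $\{1\}$ has size at least $y_0=\kappa\rho N^{-7}$. The hypothesis of the lemma gives $\log(1/y_0)\le CN$. Choose $J\le CN$ with $c_0^{1/\gamma}2^Jy_0\ge e$, and let $T_0=1+J(T_1+1)$.

Apply Step 1 to all windows ending by $T_0$, using a union bound. Then apply Step 2 successively $J$ times, restarting each time at the first date at which a window of twice the current level ends. With probability at least $1-N^{-6}$, we reach by date $T_0$ a vector that is spread at level $2^Jy_0$. Its norm is at least $e$. This proves (12). □

We now return to the economy. Fix $n$, $\theta$ and a set $I$ of $m$ countries. Constants may depend on these. Suppose that the event $\mathcal E$ that exactly the countries in $I$ are trapped has positive $P^\theta$-probability.

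*The limit point.* Put $f_t=\sum_{j\notin I}e_{j,t}$. This is a nonnegative martingale, and it tends to zero on $\mathcal E$. The posterior probability of a type profile $\theta'$ is proportional to its prior probability times
$$\exp\Big(\sum_{i\in I}L_i\theta_i'\Big)\prod_{j\notin I:\,\theta_j'\ne\theta_j}e_j .$$
So $x_I=(x_i)_{i\in I}$ is a smooth function of $L_I$ and $(e_j)_{j\notin I}$, including at $e_j=0$.

On $\mathcal E$, $L_{I,t}$ is bounded, and each of its limit points solves $x_I=0$ with all $e_j=0$. Since $\alpha_i$ is the posterior mean of $\Lambda(\operatorname{logit}q+L_i)$, all coordinates of a solution are equal. The derivative of $\alpha_i$ with respect to their common value is $\operatorname{Var}(\sum_{j\in I}\theta_j)/m>0$. The common value $L^*$ is therefore unique.

Hence the state converges on $\mathcal E$ to a nonrandom point, at which all pairs in $I$ have the same correlation $\rho\ge0$. By (4) and (6), the Jacobian of $x_I$ with respect to $L_I$ at this point has ones on the diagonal and $\rho$ elsewhere.

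Suppose that $m\ge3$ and $m\rho^\gamma\log\log m\ge K$. For small $\delta$ let

$$\mathcal V=\{|L_I-L^*\mathbf 1|\le\delta,\ |x_I|\le\delta,\ f\le\delta\},\qquad\mathcal U=\mathcal V\cap\{f\le\delta|x_I|\}.$$

Recall that $x_{i,t}\ne0$ almost surely, by (A2). We show that the probability of ever leaving $\mathcal V$ is bounded below over all states in $\mathcal V$ with $x_I\ne0$. By Lévy's zero–one law, the state then cannot eventually remain in $\mathcal V$, which contradicts $P^\theta(\mathcal E)>0$.

*Growth in $\mathcal U$.* Start in $\mathcal U$, and run (11) from $z_0=x_I$ with the same shocks as the economy. Let $T$ be the stopping time of Lemma 5. By the maximal inequality, $\sup_tf_t$ is of order at most $\delta|z_0|$ in probability. By (2), smoothness and induction over the first $T_0$ periods, $|x_{I,t}-z_t|/|z_0|\to0$ in probability as $\delta\to0$, uniformly over the starting point.

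Given the other shocks, $x_{i,t+1}$ is normal with standard deviation at least $c\min(|x_{i,t}|,1)$. It follows that
$$E_t\min(|x_{I,t+1}|,1)^{-1/2}\le C\min(|x_{I,t}|,1)^{-1/2}.$$
Thus $R=\min\{\log(|x_{I,T}|/|z_0|),1\}$ satisfies $Ee^{|R|/2}\le C$, as does its counterpart for (11). By uniform integrability and Lemma 5, $ER\ge1/4$ for small $\delta$. Consequently $Ee^{-pR}\le e^{-p/8}$ for some $p>0$, uniformly on $\mathcal U$.

Repeat this construction in blocks until a block ends outside $\mathcal U$. Let $x^{(l)}$ be the value of $x_I$ after $l$ blocks. The stopped process $e^{pl/8}|x^{(l)}|^{-p}$ is a supermartingale. Let $f^{(0)}$ be the initial value of $f$. By two applications of the maximal inequality, with probability at least $1/2$,

$$|x^{(l)}|\ge4^{-1/p}e^{l/8}|x^{(0)}|\ \text{ up to and including the exit},\qquad\sup_tf_t\le4f^{(0)} .$$

On this event the exit occurs. If $f^{(0)}\le\delta'|x^{(0)}|$, with $\delta'=4^{-1-1/p}\delta$, then $f\le\delta|x_I|$ still holds at the exit. So the state has left $\mathcal V$.

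*Reaching $f\le\delta'|x_I|$.* It remains to show that, from any state in $\mathcal V$, within two periods and with probability bounded below, either this inequality holds or the state leaves $\mathcal V$. There is nothing to prove if $I$ contains all countries. Otherwise, choose $i\in I$ and the index $j\notin I$ with the largest $e_j$. On $\mathcal V$, the signal strengths of countries outside $I$ are bounded away from zero.

Since $\rho>0$, $\nu$ is not a point mass. For fixed $n$, the laws in (6) lie in the compact family proportional to $\nu(dq)\prod_l(a_l(1-q)+(1-a_l)q)$ with $a_l\in[0,1]$, and none of its members is degenerate. Hence (6) gives $\partial b_i/\partial L_j\ge ce^{-|L_j|}$.

Given the other shocks, the next value of $x_i$ is therefore monotone in $Z_j$, and its values at $Z_j=\pm1$ differ by at least $ce_j$. With probability at least $\Pr(Z>1)$, its absolute value is at least $cf$. Applying Markov's inequality to the next value of $f$, we get $f\le C|x_I|$ after one period, with probability bounded below.

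If the state is still in $\mathcal V$, the next shocks outside $I$ reduce $f$ by any prescribed factor with probability bounded below. Given those shocks, the largest coordinate of $x_I$ keeps a fixed fraction of its absolute value with probability at least $1/2$. This gives $f\le\delta'|x_I|$ and completes the contradiction. There are finitely many pairs $(\theta,I)$, so the proposition follows. ∎

### Proof of Proposition 4

Apply Lemma 1 with $\varepsilon/2$ in place of $\varepsilon$, and choose $r\in(2a,\gamma)$. On $\{\zeta=\infty\}$, outside an event of vanishing probability, Lemma 4(b) gives $X_2\ge cn$. Lemma 4(c), with $t_0=2$ and $D=\sqrt n$, then gives

$$X_t\ge cn-C\sqrt n-Cn^{1+a-r/2}\ge c'n\qquad\text{for all }t\le T_n .$$

The pairs with $|\alpha_{i,t}-\tilde\alpha|\ge\delta$ contribute at most $C_\delta\sum_{t<\zeta}A_t$ to $\sum_{t\le T_n}X_t$. By Lemma 4(a), this is $o(nT_n)$ in probability. Each remaining pair contributes at most $1/4$, so there are at least $c'nT_n$ of them. ∎

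## References

Bala, V., and S. Goyal (1998): "Learning from Neighbours," *Review of Economic Studies*, 65, 595–621.

Berentsen, A., E. Bruegger, and S. Loertscher (2008): "Learning, Public Good Provision, and the Information Trap," Working Paper 371, Institute for Empirical Research in Economics, University of Zurich.

Buera, F. J., A. Monge-Naranjo, and G. E. Primiceri (2011): "Learning the Wealth of Nations," *Econometrica*, 79, 1–45.

Damek, E., R. Latała, P. Nayar, and T. Tkocz (2015): "Two-Sided Bounds for $L_p$-Norms of Combinations of Products of Independent Random Variables," *Stochastic Processes and their Applications*, 125, 1688–1713.

Easley, D., and N. M. Kiefer (1988): "Controlling a Stochastic Process with Unknown Parameters," *Econometrica*, 56, 1045–1064.

Ellison, G., and D. Fudenberg (1995): "Word-of-Mouth Communication and Social Learning," *Quarterly Journal of Economics*, 110, 93–125.

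Harrison, J. M., N. B. Keskin, and A. Zeevi (2012): "Bayesian Dynamic Pricing Policies: Learning and Earning under a Binary Prior Distribution," *Management Science*, 58, 570–586.

Hume, D. (1742): "Of the Rise and Progress of the Arts and Sciences," in *Essays, Moral and Political*.

Kaji, T., M. Kandori, and Y. Yamamoto (2026): "Persistent Misperception with Correctly Specified Models, Part II: Rational Under-learning," arXiv:2611.39027.

Kesten, H. (1973): "Random Difference Equations and Renewal Theory for Products of Random Matrices," *Acta Mathematica*, 131, 207–248.

Loertscher, S., and A. McLennan (2012): "Some People Never Learn, Rationally," working paper.

Lorden, G. (1970): "On Excess over the Boundary," *Annals of Mathematical Statistics*, 41, 520–527.

Lovász, L., and S. Vempala (2007): "The Geometry of Logconcave Functions and Sampling Algorithms," *Random Structures and Algorithms*, 30, 307–358.

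McLennan, A. (1984): "Price Dispersion and Incomplete Learning in the Long Run," *Journal of Economic Dynamics and Control*, 7, 331–347.

Putnam, R. D. (1993): *Making Democracy Work*. Princeton University Press.

Rothschild, M. (1974): "A Two-Armed Bandit Theory of Market Pricing," *Journal of Economic Theory*, 9, 185–202.

Smith, L., and P. Sørensen (2000): "Pathological Outcomes of Observational Learning," *Econometrica*, 68, 371–398.

Takeuchi, K. A., H. Chaté, F. Ginelli, A. Politi, and A. Torcini (2011): "Extensive and Sub-Extensive Chaos in Globally-Coupled Dynamical Systems," arXiv:1103.4536.

Velasco, D., J. M. López, and D. Pazó (2021): "Nonuniversal Large-Size Asymptotics of the Lyapunov Exponent in Turbulent Globally Coupled Maps," arXiv:2110.01949.
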